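# The exact consensus threshold of a frozen swarm ruled by a hybrid metric-topological distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the hybrid metric-topological rule, each agent of a swarm follows its $k$ nearest neighbors, as far as they lie within a distance $R$. We ask how large $k$ and $R$ must be for a single network of this kind, held fixed, to produce consensus. For $N$ agents placed independently and uniformly in a square of area $N$, with linear noise-free alignment, we prove a sharp threshold at $\min\{\pi R^2,\lambda_*k\}=\log N$ as $N\to\infty$. The constant $\lambda_*$ is given by an explicit one-dimensional minimization, and numerically $1/\lambda_*\approx0.459$. It is strictly smaller than the value $\log 9$ suggested by self-contained groups of $k+1$ agents. Below the threshold we find the growth exponent of the number of self-contained groups. The main step is a sharp isoperimetric inequality for discs centered at the vertices of a convex polygon.

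## 1 Introduction

Flocks, schools and robot teams can settle on a common direction although each member observes only a few others [1]. Models differ in how these few are chosen. A metric rule selects everyone within a given range. A topological rule selects a given number of nearest neighbors, as starlings appear to do [2].

Shang and Bouffanais [3] combined the two: an agent follows at most $k$ nearest neighbors, all within distance $R$. They analyzed a network that is redrawn independently at each time step. They concluded that $R$ governs the emergence of consensus, and suggested that $k$ affects only its speed. Redrawing, however, eventually links every agent to every other. We consider the opposite regime, in which the swarm has to agree using the network it has. How many neighbors, and what range, does it then need?

The nearest earlier work concerns connectivity. The metric network is undirected and becomes connected at $\pi R^2\sim\log N$ [4]. The topological network, with directions ignored, becomes connected when $k$ is of order $\log N$ [5]. Balister, Bollobás, Sarkar and Walters [6,7] proved that a critical constant exists and lies between $0.3043$ and $1/\log7\approx0.5139$. They also showed that strong connectivity requires a constant of at least $0.7209$. Walters [8] lowered the upper bound for the undirected problem to $0.4125$.

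Consensus lies between these two notions of connectivity. It fails exactly when two disjoint groups listen only to themselves [9]. One such group consists of $k+1$ agents in a disc, with no other agent in the concentric disc of three times the radius. These groups occur up to $k\approx\log N/\log9\approx0.455\log N$; see [8]. In the other direction, the local argument of [6] uses only outgoing links, and excludes small self-contained groups beyond $\log N/\log7$. To our knowledge, the threshold between these values has not been determined.

Here we determine it, for all $k$ and $R$ together. The main difficulty is to show that no group, whatever its shape and density, is exponentially more likely than the best round one.

## 2 Consensus on a frozen hybrid network

Place $N$ agents independently and uniformly in a square $Q$ of area $N$. In the digraph $G(N,k,R)$ of [3], agent $i$ has a link to each of its $k$ nearest neighbors that lies within distance $R$. Let $k_i$ be the number of these links. The headings obey

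$$\dot\theta_i=\frac1{k_i}\sum_{j:\,i\to j}(\theta_j-\theta_i),\tag{1}$$

with $\dot\theta_i=0$ if $k_i=0$. The network stays fixed. It *reaches consensus* if, from every initial state, all headings tend to a common limit.

A nonempty set of agents is *closed* if no link leaves it. A minimal closed set is a *closed class*, and we write $Z$ for the number of closed classes. Consensus is reached if and only if $Z=1$; this is the spanning tree criterion of [9]. Each closed class converges to a weighted mean of its own initial headings, so the $Z$ limits are distinct for almost every initial state.

To define the constant, consider the discs of radius $r\in[1,2]$ centered on the unit circle. A point at distance $s\le1$ from the origin belongs to a fraction

$$w_r(s)=\begin{cases}1,&s\le r-1,\\[2pt] \dfrac1\pi\arccos\dfrac{1+s^2-r^2}{2s},&s>r-1\end{cases}$$

of them. Define $\lambda(r)$ and $\lambda_*$ by

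$$2\int_0^1e^{\lambda(r)w_r(s)}\,s\,ds=(1+r)^2,\qquad \lambda_*=\min_{1\le r\le2}\lambda(r).\tag{2}$$

Numerical quadrature gives $\lambda_*\approx2.179$, attained near $r=1.9$. The proofs use only the bound

$$e^{\lambda_*}<8.9.\tag{3}$$

To check it, take $r=2\cos(\pi/12)$. The area formula for a lens shows that $w_r$ has mean $\bar w=1+\sqrt3/12-1/(2\pi)$ over the unit disc. Jensen's inequality then gives $\lambda(r)\le2\log(1+r)/\bar w<2.184<\log8.9$.

Below, $|\cdot|$ applied to a planar set denotes its area, and "whp" means with probability tending to one as $N\to\infty$.

**Theorem A.** *Let $k=k(N)\ge1$ and $0<R=R(N)\le\infty$, and put $\ell=\min\{\pi R^2,\lambda_*k\}$.*

*(i) If $\liminf \ell/\log N>1$, then whp $G(N,k,R)$ reaches consensus.*

*(ii) If $\limsup \ell/\log N<1$, then whp it does not.*

*(iii) If $\ell/\log N\to\zeta\in(0,1)$, then $\log Z/\log N\to1-\zeta$ in probability.*

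**Proof.** Put $n=\log N$. Increasing $k$ or $R$ adds links and cannot increase $Z$. We may therefore assume that $\ell/n\to\zeta\in(0,\infty)$ with $\zeta\ne1$.

*Step 1: producing closed sets.* Let $\zeta<1$, and work first with a Poisson process of unit intensity.

Suppose that $\ell=\pi R^2$. With probability $e^{-\ell-o(n)}$, a given unit disc is occupied and the surrounding annulus of width $R$ is empty. The agents in the disc then form a closed set.

Suppose instead that $\ell=\lambda_*k$. Let $r$ attain the minimum in (2), and fix $\eta>0$. On the disc $|y|\le(1+r)\rho$ define

$$f(y)=e^{\lambda_*w_r(|y|/\rho)}\,\mathbf 1\{|y|\le\rho\}.$$

Choose $\rho$, of order $\sqrt k$, so that each disc $B(x,r\rho)$ with $|x|=\rho$ has $f$-mass $(1+\eta)k$.

Under a Poisson process of intensity $f$, whp all these discs contain at least $k+1$ agents. Indeed, each contains one of a bounded number of slightly smaller discs of mass at least $(1+\eta/2)k$. For $|y|\le\rho$, the disc $B(y,(1+r)\rho-|y|)$ contains one of the discs $B(x,r\rho)$. Hence the agents in $|y|\le\rho$ form a closed set, whatever happens outside radius $(1+r)\rho$.

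By (2), $\int f=\pi(1+r)^2\rho^2$. The log-likelihood ratio with respect to unit intensity is therefore $\sum_y\log f(y)$, summed over the agents. Under intensity $f$, it has variance $O(k)$ and mean

$$\lambda_*\int_{|y|\le\rho} f(y)\,w_r(|y|/\rho)\,dy=\lambda_*(1+\eta)k.$$

So at unit intensity the same configuration has probability at least $\frac12e^{-\lambda_*(1+2\eta)k}$ for large $k$.

In either case, pack order $N/n$ disjoint copies of the region into $Q$. The number of successes is binomial, with mean at least $N^{1-(1+2\eta)\zeta-o(1)}$. For small $\eta$, it falls below half its mean with probability smaller than any power of $N$. Conditioning on exactly $N$ agents multiplies this probability by at most $O(\sqrt N)$. This proves (ii) and the lower bound in (iii).

*Step 2: all closed classes but one are small.* For the upper bounds, decrease $k$ or $R$ so that $\pi R^2\sim\lambda_*k\sim\zeta n$. For an agent $x$, let $r_x$ be the smaller of $R$ and the distance to its $k$th nearest neighbor.

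For a small constant $\delta>0$ we have $3\delta\sqrt n<R$ and $N(9\pi\delta^2n)^k/k!\to0$. Thus whp all $r_x\ge3\delta\sqrt n$. Tile $Q$ by equal squares of side between $\delta\sqrt n/2$ and $\delta\sqrt n$. Agents in the same or adjacent tiles are then linked in both directions.

Put $M=\lceil8/\delta^2\rceil$. Choose a constant integer $M'$ such that $M'$ tile sides exceed $R$, and let $L=10MM'$. A *block* is an $L\times L$ array of tiles. Any $M$ given tiles are all empty with probability at most $N^{-2}$, so whp every block has fewer than $M$ empty tiles.

Call a row or column of a block *complete* if it has no empty tile. The agents in the complete rows and columns of a block form a strongly connected set. Two blocks that differ by a shift of one tile share a complete row or column. The union of all these sets is therefore strongly connected, and at most one closed class meets it.

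Let $x$ belong to any other closed class, and center a block on $x$ as nearly as the walls permit. On each of the four sides of $x$, within $MM'$ tiles, there is either a wall or a band of $M'$ complete rows or columns. No link can jump such a band, so the class lies inside the block.

Call a block *bad* if it contains a closed set whose members all have $r_x\ge3\delta\sqrt n$. Each tile meets at most one closed class, so whp

$$Z\le1+L^2\,\#\{\text{bad blocks}\}.\tag{4}$$

*Step 3: six extreme agents.* Let $K$ be the convex hull of a finite set. Suppose that a closed disc $B_x$ is centered at each vertex $x$ of $K$, and let $U$ be the union of these discs. We recall the hexagon construction of [6].

Take unit vectors $e_0,\dots,e_5$ at successive angles of $60^\circ$. Let $x_j$ be a vertex maximizing $x\cdot e_j$, and put $h_j=x_j\cdot e_j$ and $v_j=|K\cap B_{x_j}|$. The regions

$$H_j=\{y:\ y\cdot e_j-h_j>0\ \text{ and }\ y\cdot e_j-h_j>y\cdot e_i-h_i\text{ for all }i\ne j\}$$

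are disjoint and miss $K$. The set $H_j\cap B_{x_j}$ contains both of the following:

- the mirror image of $B_{x_j}\cap\operatorname{int}K$ in the line $y\cdot e_j=h_j$, because $e_i\cdot e_j\le\frac12$ for $i\ne j$;
- the open sector of $B_{x_j}$ formed by the directions within $30^\circ$ of $e_j$.

In particular,

$$v_0+\dots+v_5\le|U\setminus K|.\tag{5}$$

For $j=2,3,4$, the mirror image and the sector lie in the half-plane $y\cdot e_0\le h_0$.

*Step 4: a score for closed sets.* For a function $\phi\ge0$ on $Q$, put

$$\Sigma(\phi)=\sum_{\text{agents }y}\log\phi(y)-\int_Q(\phi-1).$$

If $\phi$ is deterministic, then $\mathbb E\prod_y\phi(y)=(1+N^{-1}\int_Q(\phi-1))^N$. Hence

$$\mathbb P(\Sigma(\phi)\ge s)\le e^{-s}.\tag{6}$$

Take a closed set that makes a block bad. Let $K$ be its convex hull, and let $B_x=B(x,r_x)$ at each vertex. Almost surely there are no ties in distance, so $U\setminus K$ contains no agent. Call a vertex *saturated* if it has $k$ links. The disc of a saturated vertex contains at least $k$ agents, all in $K$. The disc of any other vertex has radius $R$.

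Give the saturated vertices weights $m_x\ge0$ with total at most $\log9$, and put $u=\sum m_x\mathbf 1_{B_x}$. Let $\phi$ equal $e^u$ on $K$, $0$ on $U\setminus K$, and $1$ elsewhere. Then

$$\Sigma(\phi)\ge k\sum m_x-\int_K(e^u-1)+|(U\setminus K)\cap Q|.\tag{7}$$

We claim that suitable weights give $\Sigma(\phi)\ge\ell$, $\ell/2$ or $\ell/6$, according as the block is within distance $R$ of zero, one or two walls.

Let $J$ be a set of at most three indices whose mirror images and sectors lie in $Q$. Suppose that $x_j$ is saturated for exactly $m$ indices $j\in J$. If $m\ge1$, give weight $\log(1+m)$ to the one with least $v_j$. All other weights are zero. Since $\log(1+m)\ge m\lambda_*/6$ for $m\le3$, Eq. (7) gives

$$\Sigma(\phi)\ge k\log(1+m)+(\#J-m)\frac{\pi R^2}6\ge\#J\,\frac{\ell}{6}.\tag{8}$$

Near a corner, take $e_3$ along the inward diagonal and $J=\{3\}$. Near one wall, take $e_0$ to be its outward normal and $J=\{2,3,4\}$.

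Away from the walls, suppose first that some vertex is unsaturated. Orient the hexagon so that this vertex is $x_0$, and take $J=\{2,3,4\}$. The half of $B_{x_0}$ beyond the line $y\cdot e_0=h_0$ adds $\pi R^2/2$ to (8), and so $\Sigma(\phi)\ge\ell$.

Finally, suppose that all vertices are saturated. Theorem B, proved in Sec. 3, supplies weights of total $\lambda_*$ with $\int_K(e^u-1)\le|U\setminus K|$. Then $\Sigma(\phi)\ge\lambda_*k\ge\ell$, and the claim is proved.

*Step 5: reduction to finitely many functions.* Fix a small $\eta$ with $1/\eta$ an integer, and take a grid of mesh $\eta\sqrt n$. On each cell, let $\phi^+$ be the supremum of $\phi$, rounded up to a multiple of $\eta$. For a given block, $\phi^+$ belongs to a deterministic family whose size is bounded independently of $N$.

We check that $\int(\phi^+-\phi)=O(\eta n)$. The rounding contributes $O(\eta n)$, and so do the cells meeting the convex curve $\partial K$. On a cell inside $K$, the oscillation of $\phi$ is at most $9\sum m_x$, where the sum is over the circles $\partial B_x$ meeting the cell. These cells therefore also contribute $O(\eta n)$.

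The remaining error is at most $|U\setminus U'|$, where $U'=\bigcup B(x,r_x-2\eta\sqrt n)$. Partition $U$ according to the vertex $x$ that minimizes $|y-x|-r_x$. Each part is star-shaped about its vertex. Shrinking it about that vertex by the factor $1-\eta/\delta$ maps it into itself and into $U'$. Thus $|U'|\ge(1-\eta/\delta)^2|U|$, as needed.

It follows that $\Sigma(\phi^+)\ge\Sigma(\phi)-O(\eta n)$. Apply (6) to the finite family and let $\eta\to0$. There are $O(N)$, $O(\sqrt N)$ and $O(1)$ blocks of the three kinds, so

$$\mathbb E\,\#\{\text{bad blocks}\}\le N^{o(1)}\big(N^{1-\zeta}+N^{(1-\zeta)/2}+N^{-\zeta/6}\big).$$

Together with (4) and Markov's inequality, this proves (i) and completes (iii). $\square$

## 3 Discs centered at the vertices of a convex polygon

We now prove the deterministic inequality used in Step 4.

**Theorem B.** *Let $K$ be a convex polygon. Let a closed disc $B_x$ of radius $r_x>0$ be centered at each vertex $x$, and let $U=\bigcup B_x$. There is a probability distribution $\nu$ on the vertices such that $w=\sum\nu_x\mathbf 1_{B_x}$ satisfies*

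$$\int_Ke^{\lambda_*w}\le|K\cup U|.\tag{9}$$

**Proof.** We may assume that $|K|>0$. Write $e_t=(\cos t,\sin t)$ and $e_t^\perp=e_{t+\pi/2}$, and let $\langle\cdot\rangle$ denote the mean over $t\in[0,2\pi)$.

Let $h(t)=\max_{x\in K}x\cdot e_t$. For all but finitely many $t$, the maximum is attained at a single vertex, $x_t=he_t+h'e_t^\perp$. Let $B_t$ be its disc and $r_t$ its radius, and put $\bar r=\langle r_t\rangle$.

Scale and translate so that $\langle h\rangle=1$ and the first harmonic of $h$ vanishes. Define $a$, $b$ and $\Delta$ by

$$|K|=\pi a^2,\qquad|K\cup U|=\pi b^2,\qquad\Delta=1-a^2.$$

We use Hurwitz's Fourier form of the area, $a^2=\langle h^2-h'^2\rangle$; see [10]. If $h_{(j)}$ is the $j$th harmonic of $h$, it gives

$$\Delta=\sum_{j\ge2}(j^2-1)\langle h_{(j)}^2\rangle\in[0,1),\qquad\langle(h-1)^2+h'^2\rangle\le\tfrac53\Delta.\tag{10}$$

*Step 1: the area outside $K$.* We show that

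$$b^2\ge(1+\bar r)^2\big(1-\Delta/\bar r^2\big).\tag{11}$$

Let $\mu$ be the periodic function of mean zero with $\mu'=1-h$, and put $d=\mu-h'$. Then

$$\langle d^2\rangle=\sum_{j\ge2}(j-1/j)^2\langle h_{(j)}^2\rangle\le\Delta.$$

For each $t$, draw an L-shaped path. It starts at $x_t$, runs along the support line to $x_t+de_t^\perp=he_t+\mu e_t^\perp$, and then runs to infinity in the direction $e_t$.

The open legs of these paths are pairwise disjoint. To see this, fix $y\notin K$. The directions with $y\cdot e_t>h(t)$ form an arc $(t_-,t_+)$. On this arc the function $\xi(t)=y\cdot e_t^\perp-\mu(t)$ strictly decreases, since $\xi'=h-1-y\cdot e_t$. If $y$ lies on an open leg of path $t$, one of the following holds:

- $y$ is on the second leg, so that $t\in(t_-,t_+)$ and $\xi(t)=0$;
- $y$ is on the first leg and $d(t)>0$, so that $t=t_-$ and $\xi(t_-)<0$;
- $y$ is on the first leg and $d(t)<0$, so that $t=t_+$ and $\xi(t_+)>0$.

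These alternatives exclude one another, and each determines $t$.

With $s$ the length along a leg, the area element is $s\,ds\,dt$ on first legs and $(1+s)\,ds\,dt$ on second legs. The disc $B_t$ covers an initial length $\min\{|d|,r_t\}$ of the first leg, and an initial length $q=\sqrt{(r_t^2-d^2)_+}$ of the second. Therefore

$$|U\setminus K|\ge\pi\langle r_t^2+2q\rangle.\tag{12}$$

Put $P=(1+1/\bar r)^2-1$. For $0\le q\le r$ we have

$$r^2+2q+P(r^2-q^2)\ge2(1+\bar r)r-\bar r^2.$$

Indeed, the difference of the two sides is concave in $q$ and is a perfect square at $q=0$ and at $q=r$. Since $r_t^2-q^2\le d^2$, averaging in (12) gives $b^2-a^2\ge\bar r^2+2\bar r-P\Delta$. This is (11).

*Step 2: the case $\bar r<1$.* Some $t$ satisfies $r_t+r_{t+\pi}<h(t)+h(t+\pi)$, so $B_t$ and $B_{t+\pi}$ are disjoint. Use them as the discs numbered $0$ and $3$ in (5).

If $v_0+v_3\le\frac12|U\setminus K|$, give each of them mass $\frac12$. Then $\int_K(e^{\lambda_*w}-1)\le2(v_0+v_3)$, and (9) follows. Otherwise one of the other four discs has $v_j\le\frac18|U\setminus K|$. Giving it mass one proves (9), because $e^{\lambda_*}-1<8$.

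*Step 3: the case $1\le\bar r\le\sqrt3$.* For $m=2$ or $3$, let $I_t=\bigcap_{j=0}^{m-1}B_{t+2\pi j/m}$. Let $\pi J_m(r)$ be the area common to the $m$ discs of radius $r$ centered at the $m$th roots of unity. Elementary geometry gives

$$J_m(r)=\frac m\pi(r^2\gamma-r\sin\gamma),\qquad J_m'(r)=\frac{2m}\pi r\gamma,\qquad\gamma=\frac\pi m-\arcsin\frac{\sin(\pi/m)}r.$$

We claim that $|I_t|\le\pi J_m(\bar r)$ for some $t$. The argument is the classical averaging over rotations [10]. We may assume that every $I_t$ is nonempty. Rotate $I_t$ by $-t$, and take the Minkowski average over equally spaced values of $t$, avoiding the exceptional ones. By the Brunn–Minkowski inequality, this average has area at least $\min_t|I_t|$. It lies in the intersection of the $m$ correspondingly averaged discs. As the spacing tends to zero, their radii tend to $\bar r$. Their centers tend to the roots of unity, since $\langle h\rangle=1$ and $\langle h'\rangle=0$. This proves the claim.

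Give mass $1/m$ to each of the $m$ discs so found. Outside $I_t$ we have $w\le1-1/m$. By (11), it suffices to show that

$$c(1-\Delta)+(E-c)J_m(r)\le(1+r)^2(1-\Delta/r^2)\tag{13}$$

at $r=\bar r$, where $E\ge e^{\lambda_*}$ and $c=E^{1-1/m}$.

For $1\le r\le\sqrt2$, take $m=2$, $E=9$ and $c=3$. The function $J_2$ is convex, with $J_2(1)=0$ and $J_2(\sqrt2)=1-2/\pi$. Hence $6J_2(r)\le5.3(r-1)$. Inequality (13) is affine in $\Delta$, so we check the endpoints. At $\Delta=0$ it follows from $(1+r)^2-3\ge1+4(r-1)$. At $\Delta=1$ it follows from $(1+r)^3/r^2\ge27/4$.

For $\sqrt2\le r\le\sqrt3$, take $m=3$ and $E=8.9$, as (3) allows. Now $c=4.294\ldots>(1+1/r)^2$, so the worst case is $\Delta=0$. The function $(1+r)^2-c-(E-c)J_3(r)$ has derivative

$$r\big[2+2/r-6(E-c)\gamma/\pi\big].$$

The bracket decreases with $r$, so the minimum is at an endpoint. We have $J_3(\sqrt2)<0.231$ and $J_3(\sqrt3)=\frac32(1-\sqrt3/\pi)<0.674$. The values at the endpoints therefore exceed $0.4$ and $0.06$, which proves (13).

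*Step 4: the case $\bar r\ge\sqrt3$, reduced to a mean square.* By convexity, $1-\sqrt{1-\Delta/\bar r^2}\le(1-a)/\bar r^2$. Since $1+\bar r\le\bar r^2$, Eq. (11) yields

$$b\ge a+\bar r.\tag{14}$$

If $b\ge3a$, every $\nu$ satisfies (9). Otherwise put

$$r_0=\frac ba-1\in[\sqrt3,2),\qquad\alpha_0=2\arccos\frac{r_0}2\le\frac\pi3,\qquad c_0=e^{\lambda_*(1-\alpha_0/\pi)}.$$

Define $W(\alpha)=\lambda_*e^{\lambda_*(1-\alpha/\pi)}$ for $0\le\alpha\le\alpha_0$, and $W(\alpha)=0$ for $\alpha>\alpha_0$.

Fix a point $o$, to be chosen later, and let $\alpha_t(y)\in[0,\pi]$ be the angle between $y-o$ and $-e_t$. Select a vertex $x(t)$ for each $t$, not necessarily $x_t$. Let $\nu$ be the law of $x(t)$ for uniform $t$. Then, for $y\ne o$,

$$e^{\lambda_*w(y)}\le c_0+\big\langle W(\alpha_t(y))\,\mathbf 1\{y\in B_{x(t)}\}\big\rangle.\tag{15}$$

Indeed, let $s$ be the fraction of $t$ for which $\alpha_t(y)\le\alpha_0$ and $y\in B_{x(t)}$. Then $w(y)\le1-\alpha_0/\pi+s$. Since $W$ decreases, the mean in (15) is at least

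$$\frac1\pi\int_{\alpha_0-\pi s}^{\alpha_0}W(\alpha)\,d\alpha=c_0(e^{\lambda_*s}-1).$$

Let $\Gamma(p,r)$ be the integral of $W(\alpha_t(y))$ over the disc of radius $r$ centered at $o+pe_t$. Moving this center in the direction $\pm e_t^\perp$ cannot increase the integral, because the weight is symmetric and decreasing along each line parallel to $e_t^\perp$.

Consider the round configuration, with $o=0$ and the discs $B(e_t,r_0)$. There (15) is an equality on the unit disc, and its last term vanishes outside that disc. By (2),

$$\pi c_0+\Gamma(1,r_0)\le\pi(1+r_0)^2.\tag{16}$$

We next show that there are $A>0$ and $0<\kappa\le1$ such that

$$\Gamma(p,r)\le A^2(r-\kappa p)_+^2\quad\text{for all }p\text{ and all }r>0,\qquad\Gamma(1,r_0)=A^2(r_0-\kappa)^2.\tag{17}$$

By homogeneity it suffices to study $H(p)=\sqrt{\Gamma(p,1)}$. For $|p|<1$,

$$H^2=\int_0^{\alpha_0}W\beta^2\,d\alpha,\qquad\beta=\sigma-p\cos\alpha,\qquad\sigma=\sqrt{1-p^2\sin^2\alpha}.$$

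Differentiation in $p$ gives

$$\beta'+\frac\beta{1-p}=\frac{\beta\sin^2\alpha}{\sigma(\sigma+\cos\alpha)},\qquad\beta''=-\frac{\sin^2\alpha}{\sigma^3}.$$

Both $\beta$ and $\sigma$ are at most $\sigma+\cos\alpha$, so $(\beta'+\beta/(1-p))^2+\beta\beta''\le0$. Hence

$$HH''=\min_{\tau\in\mathbb R}\int_0^{\alpha_0}W\big[(\beta'+\tau\beta)^2+\beta\beta''\big]\,d\alpha\le0.$$

Thus $H$ is concave on $[-1,1]$. It strictly decreases on $[0,1]$ and vanishes for $p\ge1$. Its tangent at $1/r_0$ therefore has the form $A(1-\kappa p)$ with $A>0$ and $0<\kappa\le1$. This gives (17) for $p\ge0$.

For $p<0$, let $\omega$ be the $W$-weighted mean of $\cos\alpha$. If the ray at angle $\alpha$ meets the unit-radius disc, the square of its exit distance is at most

$$1+2|p|\cos\alpha+p^2\cos2\alpha\le1+2|p|\cos\alpha+p^2(2\cos\alpha-1).$$

The right side is positive for every $\alpha\le\pi/3$. Integrating, and using $2\omega-1\le\omega^2$, we get $H(p)\le H(0)(1+\omega|p|)$. By concavity, $H(0)\le A$ and $\omega H(0)=-H'(0)\le A\kappa$. This completes the proof of (17).

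Now let $x(t)$ be a vertex attaining

$$g(t)=\min_x\big[r_x-\kappa(x-o)\cdot e_t\big].$$

Choose $o$ to minimize $\langle g_+^2\rangle$, which is a convex, coercive and continuously differentiable function of $o$. At the minimum,

$$\langle g_+e_t\rangle=0.\tag{18}$$

Write $\|g_+\|=\langle g_+^2\rangle^{1/2}$. Integrating (15) and applying (17), we obtain

$$\int_Ke^{\lambda_*w}\le\pi c_0a^2+A^2\|g_+\|^2.$$

By (16) and (17), the right side is at most $\pi b^2$ provided that $\|g_+\|\le a(r_0-\kappa)=b-a-\kappa a$. In view of (14), it remains to prove

$$\|g_+\|\le\bar r-\kappa a.\tag{19}$$

*Step 5: proof of (19).* We must bound a quadratic mean by an arithmetic mean. The gain comes from the minimum in the definition of $g$, as in the hypercontractivity of infimum convolutions [11]. We argue directly.

Suppose that (19) fails, so that $\bar g=\langle g_+\rangle>0$. Let $\chi$ be the periodic function of mean zero with $1+\chi'=g_+/\bar g$. By (18), $\chi$ has no first harmonic. Hence

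$$\|g_+\|^2/\bar g^2=1+\langle\chi'^2\rangle\ge1+4\langle\chi^2\rangle.$$

Put $z=1-|\langle e^{i\chi}\rangle|\in[0,1]$ and $T=\sqrt{1+8z}$. Since $z\le1-\langle\cos\chi\rangle\le\langle\chi^2\rangle/2$, we have $\|g_+\|/\bar g\ge T$. Now add a constant to $\chi$ so that $\langle e^{i\chi}\rangle=1-z$.

Let $\langle\cdot\rangle_*$ be the mean with weight $1+\chi'$. The map $\psi(t)=t+\chi(t)$ is nondecreasing, and it is uniformly distributed modulo $2\pi$ under this weight. Testing the minimum in $g(t)$ with the vertex $x_{\psi(t)}$ gives

$$\bar r=\langle r_\psi\rangle_*\ge\frac{\|g_+\|^2}{\bar g}+\kappa\langle x_\psi\cdot e_t\rangle_*.\tag{20}$$

The point $o$ has dropped out because of (18).

In complex notation, $x_\psi\cdot e_t=\operatorname{Re}\big[(h+ih')(\psi)\,e^{i\chi}\big]$. Under $\langle\cdot\rangle_*$, the first factor has mean $1$ and variance at most $5\Delta/3$, by (10). The second has mean $1-z$, because $\langle\chi'e^{i\chi}\rangle=0$, and so its variance is $z(2-z)$. By the Cauchy–Schwarz inequality,

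$$\langle x_\psi\cdot e_t\rangle_*\ge1-z-\sqrt{\tfrac53\Delta\,z(2-z)}\ge1-z-\frac{\Delta T}2-\frac{5z(2-z)}{6T}.$$

We also have $\|g_+\|^2/\bar g>(\bar r-\kappa a)T$ and $a\le1-\Delta/2$. Substituting in (20), we find

$$\bar r(T-1)<\kappa\Big[T-1+z+\frac{5z(2-z)}{6T}\Big].$$

Since $\kappa\le1$ and $\bar r\ge\sqrt3$, it follows that

$$(\sqrt3-1)(T-1)<z+\frac{5z(2-z)}{6T}.$$

This forces $z>0$. Substitute $T-1=8z/(T+1)$ and $2-z=(17-T^2)/8$, divide by $z$, and use $384(\sqrt3-1)>281$. The result is

$$5T^3-43T^2+148T-85<0.$$

But this cubic is increasing and equals $25$ at $T=1$, while $T\ge1$. The contradiction proves (19), and with it the theorem. $\square$

## 4 Conclusions

We have analyzed linear, noise-free alignment on a fixed hybrid network of uniformly placed agents in a square. As $N\to\infty$, the following hold.

(i) The two parts of the hybrid rule impose separate requirements. To leading order, consensus needs $\pi R^2>\log N$ and $k>\lambda_*^{-1}\log N$. These conditions are jointly sufficient, and a surplus in one does not offset a deficit in the other.

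(ii) When $k$ is the limiting parameter, the threshold is attained by round groups with a dense core and a thinner rim, surrounded by an empty annulus. They contain a fixed fraction more than $k$ agents and persist beyond $k=\log N/\log9$.

(iii) For the purely topological rule, consensus has its own threshold. By [8] and Theorem A, the network is connected but fails to reach consensus when $k/\log N$ tends to a value between $0.4125$ and $1/\lambda_*\approx0.459$. By [6] and Theorem A, it reaches consensus without being strongly connected between $1/\lambda_*$ and $0.7209$.

The proof of Theorem B is planar, and it does not give the constant in three dimensions. We have also not studied the critical window, in which $\ell/\log N\to1$.
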